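# Sample-Optimal Exact Acceptance Tests for Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

In subsampled and noisy Markov chain Monte Carlo (MCMC), the log acceptance ratio is available only through unbiased observations. We determine how many observations an accept-reject test needs to keep detailed balance exactly. For Gaussian noise we find the optimal trade-off between acceptance probability and expected batch size, to within one observation. Our main result is that the same trade-off, including its leading constant, is attainable for arbitrary bounded noise of unknown shape and variance. In particular, Barker's rule can be implemented exactly, at a leading-order cost below that of its approximate minibatch implementation. The test is a random walk whose steps combine Poisson subsampling with a quantile reflection.

## 1 Introduction

Each Metropolis-Hastings (M-H) iteration makes a random decision based on a log-ratio $\Delta$. When $\Delta$ can be computed, the best acceptance probability is $\min\{1,e^\Delta\}$ (Peskun, 1973). With large datasets or simulated energies, one can often only draw observations with mean $\Delta$ and a large variance $\sigma^2$. Ceperley and Dewing (1999) asked which exact rule is then optimal, and how much sampling it should use.

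The available tests form three groups: i) the penalty method, which is exact for Gaussian noise (Ceperley and Dewing, 1999), ii) approximate tests based on normal approximation or concentration (Korattikara et al., 2014; Bardenet et al., 2014; Seita et al., 2017), and iii) exact tests that use a known bound $C$ on the observations (Zhang and De Sa, 2019; Cornish et al., 2019; Zhang et al., 2020).

Each leaves the question open. Group i) needs a known noise law and fixes the batch size in advance. Group ii) adapts to the variance but changes the stationary distribution. In group iii), the TunaMH test of Zhang et al. (2020) retains a fraction $\kappa$ of the M-H spectral gap with $O(C^2/(1-\kappa)^2)$ observations when $C\ge1$, while their lower bound is of order $\kappa C^2$. These bounds disagree as $\kappa\to1$, and $C^2$ can be far larger than $\sigma^2$.

### 1.1 Our contribution

We identify an explicit function $\Psi$ such that exact acceptance with probability $a$ costs $\sigma^2\Psi(\Delta,a)$ Gaussian observations. One family of tests attains this cost at all $\Delta$ simultaneously. We then construct exact tests for arbitrary bounded noise with the same leading-order cost, and prove matching lower bounds. It follows that the worst-case cost of retaining a fraction $\kappa$ of the spectral gap is $\Theta(\kappa C^2/(1-\kappa))$.

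## 2 Background

### 2.1 Acceptance tests

For a target $\pi$, a proposal $q$ and a proposed move $\theta\to\theta'$, let
$$\Delta=\log\frac{\pi(\theta')q(\theta\mid\theta')}{\pi(\theta)q(\theta'\mid\theta)}.$$
We can draw independent observations $X_1,X_2,\dots$ from a law $P$ with mean $\Delta$ and variance $\sigma^2$. For the reverse move, the observations have the law $P^-$ of $-X_1$.

**Definition 1 (Exact test).** A *test* is a randomised procedure that draws observations one at a time, stops almost surely, and accepts or rejects. Write $A(P)$ for its acceptance probability and $B(P)$ for its expected number of observations. The test is *exact* on a class of laws if, throughout the class,
$$A(P)=e^{\Delta}A(P^-).\tag{1}$$

Equation (1) is detailed balance. We consider two classes: $\mathcal G_\sigma$ contains the normal laws with known variance $\sigma^2$, and $\mathcal B_C$ contains all laws on $[-C,C]$.

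### 2.2 Subsampling

Suppose $\Delta=\sum_{i=1}^N r_i$ with known bounds $|r_i|\le c_i$, and put $C=\sum_i c_i$. Choosing $i$ with probability $c_i/C$ and returning $Cr_i/c_i$ gives a law in $\mathcal B_C$. Known terms, such as the log prior ratio, can be added to every observation. This enlarges $C$ but leaves the variance unchanged.

### 2.3 Generalised Barker acceptance

For $h>0$, let
$$A_h(\Delta)=\frac{e^{h\Delta}-1}{e^{h\Delta}-e^{-\Delta}},\qquad A_h(0)=\frac h{1+h}.$$
The case $h=1$ is the rule of Barker (1965), and Agrawal et al. (2023) study this generalisation. As $h$ ranges over $(0,\infty)$, the value $A_h(\Delta)$ ranges over $(0,\min\{1,e^\Delta\})$.

Let $\mathrm{kl}$ be the Kullback-Leibler divergence between Bernoulli laws. For $0\le a\le\min\{1,e^\Delta\}$, define
$$\Psi(\Delta,a)=\frac{\mathrm{kl}(a,ae^{-\Delta})}{2\Delta^2},\qquad \Psi(0,a)=\frac{a}{4(1-a)},$$
and put $t_h(\Delta)=\Psi(\Delta,A_h(\Delta))$. As a function of $a$, $\Psi$ is convex, nonnegative and zero at $0$, so it is nondecreasing.

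**Lemma 1.** We have $A_h(\Delta)=e^\Delta A_h(-\Delta)$ and $A_h(\Delta)\ge\frac h{1+h}\min\{1,e^\Delta\}$. Moreover,
$$t_h(\Delta)=\frac{(1+h)A_h(\Delta)-h}{2\Delta},\qquad t_h(0)=\frac h4,\qquad t_h(\Delta)\le\frac h2,\qquad |\Delta|\,t_h(\Delta)\le\frac{1+h}2.$$

*Proof.* See Supplement A. ∎

## 3 Optimal exact tests

Section 3.1 treats Gaussian noise, where classical sequential analysis supplies the tools. Section 3.2 removes the distributional assumption.

### 3.1 Gaussian observations

As a baseline, the penalty method is the best test with a fixed batch size.

**Proposition 1.** Suppose a test uses $n$ observations and is exact on $\mathcal G_\sigma$. For almost every $x$, its probability of accepting given the sample mean $x$ is at most $\min\{1,e^{x-\sigma^2/(2n)}\}$. This bound is itself an exact rule.

*Proof.* The argument uses completeness of the normal family and is given in Supplement B. ∎

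Sequential tests do better, by an amount that we can determine.

**Theorem 1.**

(a) Every exact test on $\mathcal G_\sigma$ satisfies $B(P)\ge\sigma^2\Psi(\Delta,A(P))$ for all $P\in\mathcal G_\sigma$.

(b) For each $h>0$, there is an exact test with $A(P)=A_h(\Delta)$ and $B(P)\le\sigma^2t_h(\Delta)+1$ for all $P\in\mathcal G_\sigma$.

*Proof.* Part (a) is proved in Supplement C.

For (b), interpolate the sums $Z_n=2\sigma^{-2}\sum_{i\le n}X_i$ with independent Brownian bridges. This gives a Brownian motion with drift $2\Delta/\sigma^2$ and variance rate $4/\sigma^2$. Let $T$ be its exit time from $(-h,1)$, and accept if $Z_T=1$. The test uses $\lceil T\rceil$ observations.

For $\Delta\ne0$, optional stopping for the martingale $e^{-\Delta Z_t}$ gives $\Pr(Z_T=1)=A_h(\Delta)$. Wald's identity gives $\mathbb ET=\sigma^2\mathbb EZ_T/(2\Delta)=\sigma^2t_h(\Delta)$. For $\Delta=0$, use the martingales $Z_t$ and $Z_t^2-4t/\sigma^2$. ∎

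Thus an exact test that accepts as often as $A_h$ at some $\Delta$ saves at most one observation at that $\Delta$.

### 3.2 Subsampled observations

For general noise, the partial sums no longer make $e^{-\Delta Z}$ a martingale, and their scaling involves the unknown $\sigma^2$. We build a different walk for which the martingale property holds exactly. Throughout, $P\in\mathcal B_C$ and $v=\mathbb EX_1^2=\sigma^2+\Delta^2$.

**Definition 2 (Balanced step).** A bounded random variable $U$ is *balanced* if
$$\mathbb Ef(-U)=\mathbb E[e^{-\Delta U}f(U)]$$
for all bounded measurable $f$. Its *progress* is
$$D=\frac{\mathbb E[U\tanh(\Delta U/2)]}{2\Delta}\ge0,$$
read as $\mathbb EU^2/4$ when $\Delta=0$.

Equivalently, given $|U|=u>0$, a balanced step is positive with probability $1/(1+e^{-\Delta u})$. In particular, $\mathbb Ee^{-\Delta U}=1$ and $\mathbb EU=2\Delta D$.

Balanced steps can be drawn without knowing $\Delta$. Fix a distribution $\nu$ on $[-w,w]$ and a rate $\lambda>wC$.

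1. Draw $z\sim\nu$.
2. Draw a $\mathrm{Poisson}(\lambda+wC)$ number of observations. Keep each observation $x$ with probability $(\lambda+zx)/(\lambda+wC)$, and call the retained multiset $\omega$.
3. Put $g_\omega(y)=\prod_{x\in\omega}(1+yx/\lambda)$. Move from $z$ to $z'$ by a kernel $K_\omega$ that is reversible with respect to $g_\omega(y)\nu(dy)$. Return $U=z'-z$.

**Lemma 2.** The step $U$ is balanced.

*Proof.* Given $z$, the multiset $\omega$ is a Poisson process with intensity $(\lambda+zx)P(dx)$. Let $\Pi$ be the Poisson law with intensity $\lambda P$. The density of $\omega$ with respect to $\Pi$ is $e^{-z\Delta}g_\omega(z)$. Hence the joint law of $(\omega,z,z')$ is
$$e^{-z\Delta}\cdot g_\omega(z)\nu(dz)K_\omega(z,dz')\Pi(d\omega).\tag{2}$$
The second factor is symmetric in $z$ and $z'$. Exchanging them negates $U$ and multiplies the first factor by $e^{-\Delta U}$. ∎

The kernel determines the efficiency. To move far, we send $z$ to the opposite quantile. A *reflection step* with parameters $(w,\lambda)$ uses the density $\nu(y)=w^{-1}\cos^2(\pi y/(2w))$ and the move
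$$z'=F_\omega^{-1}(1-F_\omega(z)),$$
where $F_\omega$ is the distribution function of the normalised density $g_\omega\nu$. This map is a measure-preserving involution, so it is reversible.

**Lemma 3.** The progress of a reflection step satisfies
$$\frac1D\le(1+6w|\Delta|)\left(\frac{v}{\lambda-wC}+\frac{\pi^2}{w^2}\right).$$

*Proof.* We integrate by parts as in the van Trees inequality. The derivative of the reflection contributes a second term, which supplies the sharp constant. See Supplement D. ∎

To land exactly on an endpoint, we also need steps of a prescribed size $d$. A *two-point step* uses the construction above with half-width $d/2$ and $\nu$ uniform on $\{\pm d/2\}$. It moves to $-z$ with probability $\min\{1,g_\omega(-z)/g_\omega(z)\}$. Independent attempts are made with rates $\lambda_j=(5/4)^jdC$, $j=0,1,\dots$, until one returns $U\ne0$.

**Lemma 4.** A two-point step is balanced, has $|U|=d$, and uses at most $23d(C+dv)$ observations in expectation.

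*Proof.* See Supplement D. ∎

**The test.** Given $C$, $h>0$ and $\epsilon\in(0,1]$, put $\eta=\epsilon/19$.

1. Draw observations at the arrival times of a unit-rate Poisson process, marking each $x$ with probability $x^2/C^2$. Stop at the second mark or at time $C$, whichever comes first. Call this time $\tau$, and set $w=\tau/(\eta^2C)$ and $\lambda=wC/\eta$.
2. Start at $Z=0$. While $Z\notin\{-h,1\}$, let $d=\min\{1-Z,Z+h\}$. If $d\ge2w$, add to $Z$ a reflection step with parameters $(w,\lambda)$. Otherwise add a two-point step of size $d$. Every step uses fresh observations.
3. Accept if $Z=1$.

**Theorem 2.** There is an absolute constant $K$ such that, for every $P\in\mathcal B_C$, this test satisfies
$$A(P)=A_h(\Delta),\qquad B(P)\le(1+\epsilon)\,\sigma^2t_h(\Delta)+\frac{K(1+h)C}{\epsilon^2}.$$
In particular, the test is exact.

*Proof.* The total expected progress of the walk is $t_h(\Delta)$, and a reflection step pays about $v$ observations per unit of progress. The full accounting is in Supplement D. ∎

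The leading constant cannot be lowered, and a term linear in $C$ cannot be avoided.

**Theorem 3.** Consider any exact test on $\mathcal B_C$.

(a) Suppose $\sigma^2>4C|\Delta|$. If $P$ is supported on a pair $\{\pm c\}$, then
$$B(P)\ge(\sigma^2-4C|\Delta|)\,\Psi(\Delta,A(P)).$$
If the test's acceptance probability depends only on the mean, no assumption on the support is needed.

(b) For every $P\in\mathcal B_C$, we have $B(P)\ge CA(P)/3-1/2$.

*Proof.* See Supplement C. ∎

Every mean and variance that occur together in $\mathcal B_C$ are realised on such a pair, with $c^2=\sigma^2+\Delta^2$. In either case of (a), Lemma 1 shows that $A(P)\ge A_h(\Delta)$ forces
$$B(P)\ge\sigma^2t_h(\Delta)-2(1+h)C.$$

For the whole chain, define the spectral gap as the infimum of the Dirichlet form over functions of unit variance.

**Corollary 1.** Let $C\ge1$ and $0<\kappa<1$. Consider exact tests on $\mathcal B_C$ that retain at least a fraction $\kappa$ of the M-H spectral gap for every target and proposal with observation laws in $\mathcal B_C$. The optimal value of $\sup_PB(P)$ is $\Theta(\kappa C^2/(1-\kappa))$.

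*Proof.* If $\kappa\ge1/2$, use Theorem 2 with $h=\kappa/(1-\kappa)$ and $\epsilon=1$. If $\kappa<1/2$, run the test for $h=\epsilon=1$ with probability $2\kappa$, and otherwise reject. By Lemma 1, the cost has the stated order and the acceptance probability is at least $\kappa\min\{1,e^\Delta\}$. The Dirichlet form is therefore at least $\kappa$ times that of M-H.

Conversely, take two equally likely states, a symmetric proposal, and $P$ uniform on $\{\pm C\}$. The gap ratio equals $A(P)$, so Theorem 3(a) gives $B(P)\ge\kappa C^2/(4(1-\kappa))$. ∎

## 4 Numerical comparison

The table gives the cost, in units of $\sigma^2$, of accepting with probability $a$ at $\Delta=0$. The entries are evaluated from formulas and omit the additive terms in Theorems 1 and 2.

| $a$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Best fixed Gaussian batch, $1/(4\Phi^{-1}(a/2)^2)$ | 0.092 | 0.55 | 15.8 | 1591 |
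| Optimal test, $a/(4(1-a))$ | 0.028 | 0.25 | 2.25 | 24.75 |

For Barker's rule, our leading term is $\sigma^2\tanh(\Delta/2)/(2\Delta)\le\sigma^2/4$. The approximate test of Seita et al. (2017) treats the minibatch error as part of a logistic variable and uses about $\sigma^2$ observations. Since the logistic variance is $\pi^2/3$, any such decomposition needs at least $3\sigma^2/\pi^2\approx0.30\sigma^2$.

Replacing $C^2$ by $\sigma^2$ can also save a factor of the dimension. Consider the likelihood terms in logistic regression with $p$ features. Suppose the feature vectors have norm $\sqrt p$ and second-moment matrix at most $I$. The Lipschitz bound gives $C=N\sqrt p\,\|\theta'-\theta\|$, while $\sigma^2\le N^2\|\theta'-\theta\|^2=C^2/p$.

## 5 Related work

Ceperley and Dewing (1999) argued that their penalty method is nearly optimal, and Ball et al. (2003) studied their problem for general known noise laws. We include Proposition 1 as a rigorous baseline. The penalty method has since been used for private inference (Yıldırım and Ermiş, 2019) and Bayesian neural networks (Kawasaki et al., 2022).

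The two-barrier test and the information inequality behind our lower bounds are due to Wald (1947). Symmetric barriers are well known to give logistic choice probabilities, and Baldassi et al. (2020) combine them with Metropolis exploration in a model of decision making. Theorem 1 applies these tools to constraint (1). The sequential tests of Korattikara et al. (2014) and Bardenet et al. (2014) instead approximate the M-H decision.

The Poisson auxiliary variables in Lemma 2 come from Zhang and De Sa (2019), and one attempt of our two-point step is essentially a TunaMH move (Zhang et al., 2020). Quantile reflection is a form of overrelaxation (Adler, 1981; Neal, 1998). The proof of Lemma 3 adapts that of the van Trees inequality (Gill and Levit, 1995). What is new is their use to build balanced steps with the optimal progress per observation.

Exact decisions from random estimates are also the subject of Bernoulli factories, including the two-coin algorithm (Gonçalves et al., 2017) and the exponential Bernoulli race (Dughmi et al., 2017). In that language, Theorem 2 gives a factory for the logistic function of a bounded mean with the optimal leading cost.

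## 6 Discussion

When $\sigma^2t_h(\Delta)\gg(1+h)C$, exact acceptance under unknown bounded noise costs asymptotically the same as under known Gaussian noise. We have not optimised the additive term. We count only observations, and we treat the one-dimensional integration and inversion in the reflection step as exact operations.

The lower bounds concern tests that use fresh independent observations. They do not cover methods that carry estimates between iterations, or sampling without replacement from a dataset comparable in size to the batch. Our optimality is also pointwise in $\Delta$. A particular chain might gain from a test tuned to its own distribution of log-ratios, and we do not solve that design problem.

# Supplement

## A Useful results

**Proposition 2 (Wald, 1947).** If a test stops almost surely under $P$ and $P'$, and both $B(P)$ and $\mathrm{KL}(P\|P')$ are finite, then
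$$B(P)\,\mathrm{KL}(P\|P')\ge\mathrm{kl}(A(P),A(P')).$$

*Proof.* By Wald's identity, the left side is the divergence between the stopped transcripts. Apply data processing to the decision. ∎

We also use the standard formulas for a Poisson process $\omega$ with finite intensity $\mu$. For bounded $f$, the sum $\sum_{x\in\omega}f(x)$ has mean $\int f\,d\mu$ and variance $\int f^2d\mu$, and
$$\mathbb E\prod_{x\in\omega}f(x)=\exp\int(f-1)\,d\mu.\tag{3}$$

**Proof of Lemma 1.** Write
$$A_h(\Delta)=e^{\Delta/2}\frac{\sinh(h\Delta/2)}{\sinh((1+h)\Delta/2)},\qquad 1-A_h(\Delta)=e^{-h\Delta/2}\frac{\sinh(\Delta/2)}{\sinh((1+h)\Delta/2)}.$$
Both fractions are even in $\Delta$, so
$$\log\frac{A_h(\Delta)}{A_h(-\Delta)}=\Delta,\qquad\log\frac{1-A_h(\Delta)}{1-A_h(-\Delta)}=-h\Delta.\tag{4}$$
Hence $\mathrm{kl}(A_h(\Delta),A_h(-\Delta))=\Delta\,((1+h)A_h(\Delta)-h)$. This gives the formula for $t_h$ and the bound on $|\Delta|t_h$. The value $t_h(0)$ follows from the definition.

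The odds $A_h/(1-A_h)$ equal $\int_0^he^{\Delta s}ds\big/\int_{-1}^0e^{\Delta s}ds$, so $A_h$ is increasing. Thus $A_h(\Delta)\ge h/(1+h)$ for $\Delta\ge0$, and (4) gives the lower bound for $\Delta<0$.

Differentiating (4) and using $A_h'\ge0$ gives
$$A_h'\le\min\{A_h,\,h(1-A_h)\}\le\frac h{1+h}.$$
Since $t_h(\Delta)=(1+h)(A_h(\Delta)-A_h(0))/(2\Delta)$, the mean value theorem gives $t_h\le h/2$. ∎

## B Proof of Proposition 1

Let $s^2=\sigma^2/n$, and let $\phi_s$ be the $\mathcal N(0,s^2)$ density. By sufficiency, the probability $a(x)$ of accepting given the sample mean $x$ does not depend on $\Delta$. Completing the square gives
$$e^\Delta\phi_s(s^2-x+\Delta)=e^{x-s^2/2}\phi_s(x-\Delta).$$
Therefore (1) is equivalent to
$$\int\big[a(x)-e^{x-s^2/2}a(s^2-x)\big]\phi_s(x-\Delta)\,dx=0\quad\text{for all }\Delta.$$
By completeness of the normal location family, the bracket vanishes almost everywhere. The bound follows from $a\le1$. The bracket also vanishes for $a(x)=\min\{1,e^{x-s^2/2}\}$, so that rule is exact. Its acceptance probability at $\Delta=0$ is $2\Phi(-s/2)$, which gives the first row of the table in Section 4. ∎

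## C Proofs of Theorems 1(a) and 3

Put $a=A(P)$. We may assume $a>0$ and $B(P)<\infty$.

We first construct laws $P_\delta$ with mean $\Delta+\delta$. In the bounded case, for $|\delta|<\sigma^2/(2C)$, let
$$P_\delta(dx)=\big(1+\delta(x-\Delta)/\sigma^2\big)P(dx).$$
For $|y|\le\gamma<1$ we have $-\log(1+y)\le-y+y^2/(2(1-\gamma))$. Taking $\gamma=2C|\delta|/\sigma^2$ gives
$$\mathrm{KL}(P\|P_\delta)\le\frac{\delta^2}{2(\sigma^2-2C|\delta|)}.\tag{5}$$
In the Gaussian case, let $P_\delta=\mathcal N(\Delta+\delta,\sigma^2)$. Then (5) holds for all $\delta$, with $C$ replaced by $0$.

If two members of the family have means $m$ and $-m$, the acceptance probability of the first is $e^m$ times that of the second. For Gaussian laws and laws on $\{\pm c\}$, this follows from (1) because the two are mirror images. For tests whose acceptance probability depends only on the mean, it follows from (1) directly.

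Suppose $\Delta\ne0$. Then $A(P_{-2\Delta})=ae^{-\Delta}$, so Proposition 2 and (5) give
$$B(P)\ge(\sigma^2-4C|\Delta|)\,\frac{\mathrm{kl}(a,ae^{-\Delta})}{2\Delta^2}.$$

Suppose $\Delta=0$ and $a<1$. For small $\delta>0$ we have $A(P_\delta)=e^\delta A(P_{-\delta})$. So either $A(P_\delta)\ge ae^{\delta/2}$ or $A(P_{-\delta})\le ae^{-\delta/2}$. Consequently
$$\frac{B(P)\,\delta^2}{2(\sigma^2-2C\delta)}\ge\min_\pm\mathrm{kl}(a,ae^{\pm\delta/2})=\frac{a\delta^2}{8(1-a)}+o(\delta^2).$$
Letting $\delta\to0$ gives $B(P)\ge\sigma^2\Psi(0,a)$. If $\Delta=0$ and $a=1$, then $\mathrm{kl}(1,A(P_{-\delta}))\ge\delta$, which contradicts $B(P)<\infty$ as $\delta\to0$. This proves Theorems 1(a) and 3(a).

For Theorem 3(b), let $P'$ draw from $P$ with probability $1/4$ and return $-C$ otherwise. Then $\mathrm{KL}(P\|P')\le\log4$. The mean of $P'$ is at most $-C/2$, so (1) gives $A(P')\le e^{-C/2}$. Since $\mathrm{kl}(a,a')\ge a\log(1/a')-\log2$, Proposition 2 yields
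$$B(P)\ge\frac{aC/2-\log2}{\log4}\ge\frac{aC}3-\frac12.\qquad∎$$

## D Proof of Theorem 2

### D.1 Proof of Lemma 3

Fix $\omega$, and write $G=g_\omega\nu$ and $R(z)=F_\omega^{-1}(1-F_\omega(z))$. On $(-w,w)$, the function $G$ is smooth and positive. So $R$ is a decreasing $C^1$ involution that preserves $G(z)dz$, with
$$\rho(z):=-R'(z)=\frac{G(z)}{G(R(z))},\qquad\rho(R(z))=\frac1{\rho(z)}.$$

By (2), the density of $(z,\omega)$ with respect to $dz\,\Pi(d\omega)$ is $f_\omega(z)=e^{-z\Delta}G(z)$. Its score is
$$\xi=\frac{f_\omega'(z)}{f_\omega(z)}=\frac{\nu'(z)}{\nu(z)}+\sum_{x\in\omega}\frac{x}{\lambda+zx}-\Delta.$$
Given $z$, the sum has mean $\Delta$ and variance $\int x^2(\lambda+zx)^{-1}P(dx)$. Also $\int(\nu')^2/\nu=\pi^2/w^2$. Hence
$$\mathbb E\xi^2\le I:=\frac v{\lambda-wC}+\frac{\pi^2}{w^2}.$$

The step $U=R(z)-z$ is bounded and has derivative $-(1+\rho)$, and $f_\omega$ vanishes at $\pm w$. Integrate by parts on compact subintervals, pass to the limit by monotone convergence, and integrate over $\omega$. This gives
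$$\mathbb E[U\xi]=1+\mathbb E\rho.$$

Since $R$ preserves $G(z)dz$,
$$\int\rho\,e^{-z\Delta}G\,dz=\int\rho^{-1}e^{-R(z)\Delta}G\,dz.$$
Average the two sides and apply the arithmetic-geometric mean inequality. With $y=w|\Delta|$, and using $|U|\le2w$, we obtain
$$\mathbb E\rho\ge\mathbb Ee^{-\Delta U/2}\ge e^{-y}.$$
By Cauchy-Schwarz, $\mathbb EU^2\ge(1+e^{-y})^2/I$.

Finally, $\tanh(x)/x\ge1/(1+|x|)$ gives $D\ge\mathbb EU^2/(4(1+y))$. Put $b=\tanh(y/2)\le\min\{1,y/2\}$, so that $2/(1+e^{-y})=1+b$. Then
$$\frac1D\le(1+y)(1+b)^2I\le(1+y)(1+3b)I\le(1+6y)I.\qquad∎$$

### D.2 Proof of Lemma 4

Consider one attempt with rate $\lambda$, and write $g_\pm=g_\omega(\pm d/2)$. By (2),
$$\Pr(U\ne0)=\cosh(d\Delta/2)\,\mathbb E_\Pi\min\{g_+,g_-\}.$$
By (3), $\mathbb E_\Pi\max\{g_+,g_-\}\le\mathbb E_\Pi(g_++g_-)=2\cosh(d\Delta/2)$. Cauchy-Schwarz, (3) and $\sqrt{1-u}\ge1-u$ now give
$$\Pr(U\ne0)\ge\tfrac12\big(\mathbb E_\Pi\sqrt{g_+g_-}\big)^2=\tfrac12\exp\left(2\lambda\int\Big(\sqrt{1-\tfrac{d^2x^2}{4\lambda^2}}-1\Big)P(dx)\right)\ge\tfrac12e^{-d^2v/(2\lambda)}.$$

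Let $\lambda_*$ be the first rate in the schedule that is at least $d^2v$. Then $\lambda_*\le\max\{dC,\frac54d^2v\}$, and the earlier rates sum to at most $4\lambda_*$. From $\lambda_*$ onwards, each attempt succeeds with probability at least $0.3$, so the step terminates almost surely. An attempt with rate $\lambda_j$ costs at most $\frac32\lambda_j$ in expectation. The expected total is therefore at most
$$\tfrac32\lambda_*\Big(4+\sum_{i\ge0}(0.7\cdot1.25)^i\Big)=18\lambda_*\le23d(C+dv).$$
By Lemma 2, any attempt, conditional on success, returns $+d$ with probability $1/(1+e^{-\Delta d})$. So the first successful attempt is balanced. ∎

### D.3 Exactness

Condition on $w$. A reflection step has $|U|\le2w\le d$, and a two-point step has $|U|=d$. The walk $Z_k$ therefore stays in $[-h,1]$. Each step is balanced given the past. Let $D_k$ be the conditional progress of the step from $Z_k$, and let $T$ be the number of steps.

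Put $\varphi(z)=z/(2\Delta)$ if $\Delta\ne0$, and $\varphi(z)=z^2/4$ otherwise. Then $\varphi(Z_k)-\sum_{j<k}D_j$, stopped at $T$, is a martingale. Since $\varphi$ is bounded on $[-h,1]$, we have $\mathbb E\sum_{k<T}D_k<\infty$.

By Lemma 3, the progress of reflection steps is bounded away from zero, so there are finitely many of them almost surely. Each two-point step ends the walk with probability at least $1/(1+e^{2w|\Delta|})$. Hence $T<\infty$ almost surely.

Apply optional stopping to the bounded martingale $e^{-\Delta Z_k}$, or to $Z_k$ if $\Delta=0$. This gives $\Pr(Z_T=1\mid w)=A_h(\Delta)$, so the test is exact by Lemma 1. Writing $t=t_h(\Delta)$, we also get
$$\mathbb E\Big[\sum_{k<T}D_k\,\Big|\,w\Big]=\mathbb E[\varphi(Z_T)\mid w]=t.\tag{6}$$

### D.4 Expected cost

We first bound the cost of the walk given $w$.

*Reflection steps.* Each costs $\lambda+wC=(1+\eta)\lambda$ in expectation. By Lemma 3 and $\eta\le1/2$, its cost per unit of progress is at most
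$$(1+6w|\Delta|)\Big((1+4\eta)v+\frac{15C}{\eta w}\Big).$$
By (6) and $|\Delta|t\le(1+h)/2$, these steps together cost at most
$$(1+4\eta)vt+\frac{15Ct}{\eta w}+3(1+h)\Big(3wv+\frac{15C}\eta\Big).\tag{7}$$

*Two-point steps.* We bound the expected sum of their sizes.

- A step with $d|\Delta|\le1$ ends the walk with probability above $1/4$. There are at most four such steps in expectation, each of size at most $(1+h)/2$.
- A step with $d|\Delta|>1$ has $2|\Delta|D=d\tanh(d|\Delta|/2)\ge d/3$. By (6), the expected sum of these sizes is at most $6|\Delta|t\le3(1+h)$.

The expected sum is thus at most $5(1+h)$. Since $d<2w$, Lemma 4 bounds the cost of these steps by
$$230(1+h)(C+wv).\tag{8}$$

*Averaging over $w$.* The first stage uses at most $C$ observations in expectation. We have $\tau=\min\{\Gamma,C\}$, where $\Gamma$ is a gamma variable with shape $2$ and rate $v/C^2$, and $\Gamma=\infty$ if $v=0$. For $v>0$ we have $\mathbb E\Gamma=2C^2/v$ and $\mathbb E[1/\Gamma]=v/C^2$. In all cases, therefore,
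$$\mathbb E[wv]\le\frac{2C}{\eta^2},\qquad\mathbb E\frac1w\le\frac{\eta^2(v+C)}C.$$
Substituting in (7) and (8), and using $t\le h/2$, gives
$$B(P)\le(1+19\eta)\,vt+O\big((1+h)C/\eta^2\big)$$
with an absolute implied constant. Finally, $19\eta=\epsilon$ and $vt=\sigma^2t+\Delta^2t\le\sigma^2t+(1+h)C/2$. This proves Theorem 2. ∎
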